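# Counting and Computing All Chernoff Policies in Markov Decision Processes via Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a Chernoff bound yields a spectrum of risk-aware policies, ranging from expectation to minmax. Existing methods either approximate this spectrum on a grid or enumerate it with no polynomial bound on its size. We study its size in finite Markov decision processes whose bounded, finitely supported costs are perturbed by independent noise of density at most $\phi$.

With a finite horizon and separate noise at each time step, the expected number of policies is at most $\sqrt\phi$ times a polynomial, and the exponent $1/2$ is optimal. An expected polynomial number of exponential utility optimizations then gives, with high probability, an exactly optimal policy for every risk level. If the same noise is reused at all time steps, no polynomial bound holds: processes with a constant number of states and horizon $h$ have $2^{\Omega(h)}$ Chernoff policies under every perturbation of size at most $c/h$. For long-run average cost in irreducible processes, reused noise does suffice. The expected number of optimal policies with risk tolerance at most $\Theta$ is polynomial in the input size, $\phi$ and $\Theta$, however slowly the process mixes. A polynomial dependence on $\Theta$ is necessary.

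## 1 Introduction

A risk-aware planning problem rarely has a single answer, because the best policy depends on how much risk the user accepts. Moldovan and Abbeel [1] proposed indexing the answers by a failure probability $\delta$. Their objective, the Chernoff functional, is also known as entropic value-at-risk [2]. It bounds the total cost with probability at least $1-\delta$, and it moves from expectation to minmax as $\delta$ decreases. A planner would ideally show the user the whole resulting spectrum.

As a motivating example, take the air travel problem of [1]. On the route shown there, fifteen risk levels produce four itineraries. Would a finer grid reveal a fifth, or a million? The underlying optimization is not convex, there are exponentially many policies, and the algorithm of [1] spends $O(1/\varepsilon)$ exponential utility optimizations to reach accuracy $\varepsilon$. We ask when the spectrum is small and whether all of it can be found. We use smoothed analysis [3]: the Markov decision process (MDP) is arbitrary, but its costs are slightly perturbed at random.

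There are two obstacles. First, smoothed bounds for parametric combinatorial problems [4, 5] use the fact that distinct solutions differ by a whole unit in some coordinate. Two policies can have exponentially close occupation measures. Second, a policy may pay the same perturbed cost many times. The noise that should separate two actions then also enters the values being compared, and it can cancel.

Exponential utility planning goes back to Howard and Matheson [6]. Hau et al. [7] extended the Chernoff approach to discounted problems, again using a grid of order $1/\varepsilon$. The closest work is that of Marthe et al. [8], who enumerate the optimal policies over all risk parameters. They show that there are finitely many, and that in random MDPs consecutive ones differ in a single decision. Their running time depends on the number of policy changes, which they estimate empirically. Bäuerle et al. [9] study the stability of long-run optimal policies. On the smoothed side, Christ and Yannakakis [10] prove superpolynomial lower bounds for several variants of policy iteration, and Loff and Skomra [11] prove a polynomial bound for deterministic games on ergodic graphs. We know of no earlier polynomial bound on the size of the risk spectrum in a model with arbitrary stochastic transitions.

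We find that the answer depends on both the noise and the horizon. With a finite horizon and separate noise at every time step, the spectrum has polynomial expected size (Theorem 1) and can be listed with high probability (Theorem 3). With reused noise of inverse polynomial size, it can be exponentially large for every value of the noise (Theorem 5). With reused noise and a long-run objective, in an irreducible MDP, its expected size is polynomial again on any polynomially bounded range of risk tolerances (Theorem 2). Theorem 4 shows that the noise exponent in the first result, and the dependence on the range in the last, cannot be avoided.

Our upper bounds start from the idea, familiar from the isolation lemma [12] and from [4], of revealing all but one noise variable. The long-run bound needs a second free variable, which controls the optimal average cost. This replaces mixing times by the return time of one frequently visited state.

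## 2 Background and Notation

The MDP has $n$ states and $m$ state-action pairs. Taking action $a$ in state $s$ at time $t$ produces a random pair $(G,S')$, consisting of a base cost in $[0,1]$ and a next state. Each possible outcome has probability at least $e^{-L}$, so $L$ is at most of the order of the bit length of the probabilities. As in [1], arithmetic on real numbers has unit cost.

The player pays $G+\xi$, where the *noise* $\xi$ is drawn before planning and is known to the planner. Noise variables are independent, take values in $[0,1]$, and have densities bounded by $\phi$. Uniform noise on $[0,\sigma]$ has $\phi=1/\sigma$. We consider two models:

- *Fresh* noise has one variable $\xi_t(s,a)$ for each time and pair.
- *Stationary* noise has one variable $\xi_{sa}$ for each pair. In this model the law of $(G,S')$ does not depend on time either.

For a *risk tolerance* $\theta>0$, let $\rho_\theta[X]=\theta\log E[e^{X/\theta}]$. Its limits $\rho_0$ and $\rho_\infty$ are the maximum and the mean. Let $\mathrm{Var}_\theta$ denote variance under the law tilted by $e^{X/\theta}$, and let $\mathrm{KL}_\theta$ be the relative entropy of that law to the original one. If $X$ lies in an interval of length $R$, then

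$$\partial_\theta\rho_\theta=-\mathrm{KL}_\theta,\qquad \partial_\theta^2\rho_\theta=\frac{\mathrm{Var}_\theta[X]}{\theta^3},\qquad \mathrm{KL}_\theta\le\frac{R^2}{8\theta^2}.\tag{1}$$

The identities follow by differentiation, and the inequality by integrating $\mathrm{Var}_\theta[X]\le R^2/4$.

Let $J$ be the total cost over horizon $h$, and write $f_\pi(\theta)=\rho_\theta[J]$ under policy $\pi$. The *Chernoff functional* at level $\delta\in(0,1]$ is

$$C^\delta_\pi=\inf_{\theta>0}\big(f_\pi(\theta)-\theta\log\delta\big),$$

and its minimizers are the *Chernoff policies*. One *run* of exponential utility optimization computes

$$Q_t^\theta(s,a)=\xi_t(s,a)+\rho_\theta\big[G+V^\theta_{t+1}(S')\big],\qquad V_t^\theta(s)=\min_aQ_t^\theta(s,a),\qquad V_h^\theta=0.\tag{2}$$

A *greedy* policy picks minimizing actions. It attains $f(\theta)=\min_\pi f_\pi(\theta)$, where the minimum includes randomized and history dependent policies.

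We call $\theta$ a *tie* if the greedy policy is not unique. The intervals between ties are *phases*. By continuity, the greedy policy is constant on a phase and remains optimal at its ends. Since $\min_\pi C_\pi^\delta=\inf_\theta(f(\theta)-\theta\log\delta)$, a list with one policy per phase contains a Chernoff policy for every $\delta$.

We use the area formula [13]. For a locally Lipschitz map $\Psi$ from an open subset of $\mathbb R^k$ to $\mathbb R^k$, and a Borel set $E$ in its domain,

$$\int\#\{x\in E:\Psi(x)=y\}\,dy=\int_E|\det D\Psi(x)|\,dx .$$

It also holds with a nonnegative weight $\gamma(y)$ on the left and $\gamma(\Psi(x))$ on the right.

## 3 The Size of the Risk Spectrum

### 3.1 Finite horizon

**Theorem 1.** *With horizon $h$ and fresh noise, the expected number of phases is at most*

$$1+h^2m\,\min\big\{4\phi,\ 8(1+L)\sqrt\phi\big\}.$$

*Proof.* Parametrize $\theta\in[0,\infty]$ by $x\in[0,2]$, with $\theta=x^2$ for $x\le1$ and $\theta=(2-x)^{-2}$ for $x\ge1$. This map is continuously differentiable at $x=1$. Primes denote derivatives in $x$. Set

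$$K=4h^2(1+L^2).$$

Let $J\in[0,2h]$ be the remaining cost from some $(t,s,a)$ under a deterministic Markov policy, and let $g(x)=\rho_\theta[J]$. We claim that $-K\le g'\le0$ and $|g''|\le K$.

For $x<1$, let $W=(J-g)/\theta$ be the logarithm of the tilted density. Every trajectory has probability at least $e^{-hL}$, so $W\le hL$. Since $w^2e^w\le1$ for $w<0$, we get $\mathrm{KL}_\theta\le hL$ and $\mathrm{Var}_\theta[W]\le h^2L^2+1$. The claim follows from

$$g'=-2x\,\mathrm{KL}_\theta,\qquad g''=4\mathrm{Var}_\theta[W]-2\mathrm{KL}_\theta .$$

For $x>1$, Equation (1) gives $g'=-2\theta^{3/2}\mathrm{KL}_\theta\ge-h^2$ and $g''=4\mathrm{Var}_\theta[J]-6\theta^2\mathrm{KL}_\theta\in[-3h^2,4h^2]$.

If $g$ is instead a minimum of finitely many such functions, then $-K\le g'\le 0$ and $g'-Kx$ is nonincreasing. Hence $g'$ has total variation at most $6K$.

Now fix $(t,s,a)$, where $s$ has at least two actions, and define

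$$u(x)=\min_{a'\ne a}Q_t^\theta(s,a')-\big(Q_t^\theta(s,a)-\xi_t(s,a)\big).\tag{3}$$

This function does not depend on $\xi_t(s,a)$. Action $a$ takes part in a tie exactly when $u(x)=\xi_t(s,a)$. Up to constants, both terms in (3) are minima of the kind just considered. Each is nonincreasing with range at most $2h$. Therefore

$$\int_0^2|u'|\le4h,\qquad |u'|\le K,\qquad \mathrm{TV}(u')\le12K.\tag{4}$$

Condition on all other noise variables. Let $\gamma$ and $\Gamma$ be the density and distribution function of $\xi_t(s,a)$. By the area formula, the expected number of solutions is $\int\gamma(u)|u'|$, which is at most $4h\phi$.

For the second bound, integrate by parts:

$$\int_0^2\gamma(u)\,u'^2\,dx=\int_0^2u'\,d\big(\Gamma(u)-\tfrac12\big)\le\tfrac12(2K+12K)=7K.$$

Also $\int_0^2\gamma(u)\le2\phi$. The Cauchy-Schwarz inequality gives $\int\gamma(u)|u'|\le\sqrt{14K\phi}\le8h(1+L)\sqrt\phi$. Summing over the $hm$ triples completes the proof. ∎

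The bound covers the whole range from minmax to expectation. It counts every change of decision, even in states that are reached with tiny probability.

### 3.2 Long-run average cost

We now take stationary noise and assume that the MDP is *irreducible*: every deterministic stationary policy induces an irreducible chain. The long-run cost of such a policy is $\theta$ times the logarithm of the Perron root of

$$M_\pi(s,s')=E\big[e^{(G+\xi)/\theta}\,\mathbf 1\{S'=s'\}\mid s,\pi(s)\big].$$

Take a policy with the least Perron root $e^{\lambda/\theta}$, and let $e^{v/\theta}$ be its Perron vector. Then

$$\lambda+v(s)=\min_a\big\{\xi_{sa}+\rho_\theta[G+v(S')]\big\},\tag{5}$$

because a strictly better action would lower the Perron root [6]. By Perron-Frobenius theory, the optimal stationary policies are exactly the greedy ones for (5). It follows that $v$ is unique up to a constant and, once normalized, continuous in $\theta$. Ties and phases are defined as before.

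To find a first optimal policy at a given $\theta$, one can use *parametric policy iteration*. Fix any policy $\pi_0$ and add a common large penalty to all actions it does not use. Then lower the penalty to zero, switching policy whenever the optimum changes.

**Theorem 2.** *For an irreducible MDP with stationary noise, the following hold.*

*(i) The expected number of phases in $(0,\Theta)$ is $O\big(m^2n^2\phi^2(1+\Theta L)^2\big)$.*

*(ii) If all expected hitting times under deterministic stationary policies are at most $D\ge1$, the expected number of phases in $(0,\infty)$ is $O\big(m^2n\phi^2D^2(1+L)\big)$.*

*(iii) For fixed $\theta$ and $\pi_0$, parametric policy iteration makes $O\big(m^2n^3\phi^2(1+\theta L)^2\big)$ switches in expectation.*

*In each case, almost surely, consecutive policies differ in at most one state.*

The argument of Theorem 1 does not apply here, because differences of $v$ need not be monotone in $\theta$. We restore monotonicity by treating $\lambda$ as a second parameter. Write $\mathrm{sp}(v)=\max v-\min v$.

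**Lemma 1.** *Consider an irreducible MDP with stationary noise, and a bounded open interval $I$. For each pair $e$, let $F_e(x,v)$ be a $C^1$ function on $I\times\mathbb R^n$ that is nonincreasing in $x$. Suppose that $\nabla_vF_e$ is a probability vector whose support is the set of successors of $e$, and that $|\partial_xF_e|\le\kappa$ whenever $\mathrm{sp}(v)\le B$. Call $x$ a tie if*

$$\lambda+v(s)=\min_a\{\xi_{sa}+F_{sa}(x,v)\}\quad\text{for all }s\tag{6}$$

*has a solution with $\lambda\in[0,2]$ and $\mathrm{sp}(v)\le B$ in which some minimum is attained twice. Then the expected number of ties is at most*

$$m^2n\phi^2(\kappa|I|+2)(4B+5).$$

*Proof.* Fix two distinct pairs $b=(r,a_b)$ and $e=(s_e,a_e)$, where $s_e$ has at least two actions. Condition on all noise except $\xi_b$ and $\xi_e$. Call $v$ a *partial solution* at $(x,\lambda)$ if $v(r)=0$ and (6) holds at every $s\ne r$ after the pair $e$ is deleted. This definition involves neither $\xi_b$ nor $\xi_e$.

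*Step 1: monotonicity.* Let $v$ and $v'$ be partial solutions at $(x,\lambda)$ and $(x',\lambda')$, with $x\le x'$ and $\lambda\le\lambda'$. We show that $v'\le v$.

Otherwise $d=\max(v'-v)>0$ is attained at some $s\neq r$. Let $a$ be a minimizing action for $v$ at $s$. Then

$$\lambda'+v'(s)\le\xi_{sa}+F_{sa}(x,v')\le\xi_{sa}+F_{sa}(x,v+d)=\lambda+v(s)+d\le\lambda'+v'(s).$$

Equality holds throughout, so $v'-v=d$ at all successors of $(s,a)$. The set of maximizers is thus closed under some policy and omits $r$, which contradicts irreducibility.

In particular, a partial solution $U(x,\lambda)$ is unique where it exists. There we define

$$X=\lambda-F_b(x,U),\qquad Y=\lambda+U(s_e)-F_e(x,U).$$

*Step 2: derivatives.* Let $\pi$ be a policy that uses $b$ but not $e$. Define $U_\pi,X_\pi,Y_\pi$ in the same way, with the action $\pi(s)$ in place of each minimum. Step 1 shows that $U_\pi$ is unique too.

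Let $P$ be the irreducible stochastic matrix with rows $\nabla_vF_{s\pi(s)}(x,U_\pi)$. The matrix $\mathrm{Id}-P$, with row and column $r$ removed, is invertible. By the implicit function theorem, $U_\pi$ has an open domain and is $C^1$.

Let $H(s)$ be the expected time to hit $r$ from $s$ under $P$. Differentiating the equations gives $\partial_\lambda U_\pi=-H$. When $\mathrm{sp}(U_\pi)\le B$, it also gives $|\partial_xU_\pi|\le\kappa H$. So $\partial_\lambda X_\pi$ is the mean return time to $r$. If $\mu$ is the stationary law of $P$, then

$$\partial_\lambda X_\pi=1/\mu(r),\qquad|\partial_xX_\pi|\le\kappa/\mu(r).\tag{7}$$

Let $E_\pi$ be the Borel set of points $(x,\lambda)\in I\times[0,2]$ at which $U_\pi$ is a partial solution, $\mathrm{sp}(U_\pi)\le B$, $Y_\pi\in[0,1]$ and $\mu(r)\ge1/n$. Let $E$ be the union of these sets.

*Step 3: counting.* Shrink the sets $E_\pi$ so that they partition $E$. By (7), the Jacobian determinant of $(X_\pi,Y_\pi)$ on $E_\pi$ is bounded in absolute value by

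$$n\big(\kappa|\partial_\lambda Y_\pi|+|\partial_xY_\pi|\big).$$

By Step 1, both $U(s_e)$ and $F_e(x,U)$ are monotone in each variable on $E$. Their ranges have lengths at most $2B$ and $2B+3$.

Along a line parallel to an axis, extend each of them to a monotone function with the same bounds. Almost everywhere on $E_\pi$, the derivative of the extension agrees with the one computed from $U_\pi$. Hence the integral of $|\partial_\lambda Y_\pi|$ in $\lambda$, summed over $\pi$, is at most $4B+5$. The same bound holds for $|\partial_xY_\pi|$ integrated in $x$.

The pair $(\xi_b,\xi_e)$ has density at most $\phi^2$. By the area formula, the expected number of points of $E$ with $(X,Y)=(\xi_b,\xi_e)$ is at most

$$\phi^2n(\kappa|I|+2)(4B+5).$$

*Step 4: every tie is counted.* At a tie, choose a greedy policy $\pi$ and a minimizing pair $e$ that $\pi$ does not use. The matrix with rows $\nabla_vF_{s\pi(s)}(x,v)$ gives stationary mass at least $1/n$ to some state $r$. Put $b=(r,\pi(r))$ and normalize $v(r)=0$.

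Then $v=U_\pi$ is a partial solution, $(x,\lambda)\in E$, and $(X,Y)=(\xi_b,\xi_e)$. Summing over at most $m^2$ choices of $(b,e)$ proves the lemma. ∎

*Proof of Theorem 2.* Evaluating (5) at a maximizer and at a minimizer of $v$ gives $\lambda\in[0,2]$. If $s'$ is a successor of $s$ under a greedy policy, then $\lambda+v(s)\ge v(s')-\theta L$. By irreducibility,

$$\mathrm{sp}(v)\le n(2+\theta L).$$

Both facts remain true with penalties, since these are nonnegative and the actions of $\pi_0$ carry none.

For (i), apply Lemma 1 with $x=\theta$, $F_e=\rho_\theta[G+v(S')]$, $\kappa=L$ and $B=n(2+\Theta L)$.

For (ii), Jensen's inequality gives $2+v(s)\ge E[v(S')]$ under a greedy policy. Stopping when any chosen state is hit gives $\mathrm{sp}(v)\le2D$. Apply the lemma with $B=2D$, once to $x=\theta\in(0,2D)$ and once to $x=-1/\theta\in(-1/D,0)$. In the second case, (1) allows $\kappa=(2D+1)^2/8$.

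For (iii), take $B=n(2+\theta L)$. A penalty above $B+2$ makes $\pi_0$ the unique greedy policy. Apply the lemma with penalty $-x$, $I=(-B-3,0)$ and $\kappa=1$.

Finally, suppose that an optimal policy $\pi$ leaves two minimizing pairs $e,e'$ unused. Then $(\xi_e,\xi_{e'})$ lies on a $C^1$ curve determined by the noise on the pairs of $\pi$. This has probability zero. ∎

Parts (i) and (iii) stay bounded as $\theta\to0$, where (5) becomes a mean-payoff game against nature. They allow mixing times that are exponential in $n$. The theorem counts policies and switches; we do not bound the bit complexity of locating a switch.

Part (ii) also bears on finite horizons. Iterating (5) shows that a long-run optimal policy has $f_\pi(\theta)\le f(\theta)+\mathrm{sp}(v)$ for every $h$. A single list of stationary policies, of the size given in (ii), therefore comes within $2D$ of the optimal Chernoff value for all horizons and all $\delta$.

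## 4 Computing All Chernoff Policies

We return to a finite horizon and the parameter $x\in[0,2]$ of Theorem 1. Call an interval $[x,x']$ *settled* if every $(t,s)$ has an action $a$ with

$$Q_t^x(s,a)<Q_t^{x'}(s,a')\quad\text{for all }a'\ne a.$$

Because $Q$ is nonincreasing in $x$, the greedy policy is constant on a settled interval. Algorithm 1 refines only the other intervals.

---

**Algorithm 1** Listing the risk spectrum to depth $d$

run (2) at $x=0$ and $x=2$ ▷ minmax and expectation
$\mathcal I\leftarrow\{[0,2]\}$
**repeat** $d$ times
  remove the settled intervals from $\mathcal I$
  run (2) at the midpoint of each remaining interval
  replace each remaining interval by its two halves
**return** the greedy policies found

---

**Theorem 3.** *Let $\eta=2^{1-d}$ and $K=4h^2(1+L^2)$. With fresh noise, Algorithm 1 has the following properties.*

*(i) It makes at most $2+2dh^2m\phi$ runs in expectation.*

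*(ii) For every $\delta$, its output contains a policy within $K\eta$ of the optimal Chernoff value.*

*(iii) With probability at least $1-13(hmK\phi)^2\eta$, its output contains the policy of every phase, and hence an exactly optimal policy for every $\delta$.*

*Proof.* (i) Suppose that $[x,x']$ fails the test at $(t,s)$. Comparing with a greedy action at $x$, we find another action $a'$ with

$$Q_t^{x'}(s,a')\le\min_{a\ne a'}Q_t^x(s,a)\le Q_t^x(s,a').$$

This confines $\xi_t(s,a')$ to an interval determined by the other noise variables, of length $Q_t^x(s,a')-Q_t^{x'}(s,a')$. Over all dyadic intervals of one depth, these lengths sum to at most $2h$. So each depth has at most $2h\phi\cdot hm$ unsettled intervals in expectation.

(ii) Call the dyadic intervals of length $\eta$ *cells*. Every $x$ lies either in a settled interval, whose policy is in the output, or in a cell whose left end $x_1$ was evaluated. In the second case, the greedy policy $\pi$ at $x_1$ satisfies $f_\pi(x)\le f(x_1)\le f(x)+K\eta$. Now subtract $\theta\log\delta$ and take the infimum.

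(iii) Consider two bad events.

The first is that some cell contains ties at two different time-state pairs. Take triples $(t,s,a)$ and $(t',s',a')$ with $(t,s)\ne(t',s')$ and $t\le t'$. Ties of the second triple do not depend on $\xi_t(s,a)$. By (4), both triples are tied somewhere in a given cell with probability at most $(\phi K\eta)^2$. There are $2/\eta$ cells and at most $(hm)^2/2$ pairs of triples, so this event has probability at most $(hmK\phi)^2\eta$.

The second is that some function $u$ from (3) takes the value $\xi_t(s,a)$ twice in one cell. By the area formula, the values taken twice in a cell have measure at most $\int|u'|-|\int u'|$, with integrals over the cell. This is zero unless $u'$ changes sign there, and in that case it is at most $\eta$ times the variation of $u'$ on the cell. By (4), this event has probability at most $12hmK\phi\eta$.

Outside these events no cell contains two ties. Indeed, two consecutive ties in a cell would occur at the same $(t,s)$, and the action that is greedy between them would be tied at both. Every phase therefore contains an end of a cell. The greedy policy at such a point is in the output, because the point was evaluated or lies in a settled interval. ∎

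Accuracy $\varepsilon$ for all $\delta$ at once thus takes $O(h^2m\phi\log(K/\varepsilon))$ expected runs. An exact list with failure probability $\alpha$ takes $O(h^2m\phi\log(hmK\phi/\alpha))$. Evaluating a listed policy at a given $\delta$ is a convex problem in one variable, by (1). At coarse accuracy the grid of [1] can still be cheaper.

## 5 Lower Bound Examples

Both examples iterate a tent map, a familiar way to produce many linear pieces in neural networks [14]. The first keeps its oscillations larger than the noise. The second makes the noise cancel.

### 5.1 A chain of folds

**Theorem 4.** *(i) For every large $\phi$ there is an MDP with $h,m,L=O(\log\phi)$ that has $\Omega(\sqrt{\phi/\log\phi})$ phases for every value of fresh noise in $[0,1/\phi]$.*

*(ii) There is a constant $\sigma>0$ such that, for every large $\Theta$, some irreducible MDP with $m,L=O(\log\Theta)$ has $\Omega(\sqrt{\Theta/\log\Theta})$ long-run phases in $(0,\Theta)$ for every value of stationary noise in $[0,\sigma]$.*

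*Proof.* Let $a_0=1/24$ and $a_{j+1}=a_j/(4+a_j)$, so that $a_j\ge4^{-j}/25$. For $0\le j\le k+1$, define states $A_j$ and $B_j$ as follows.

- At $A_0$, pay $1/2$ and stop.
- At $B_0$, pay $1$ with probability $7/24$ and $0$ otherwise, then stop.
- At $A_{j+1}$, pay $1$ and stop with probability $a_{j+1}$. Otherwise move at no cost to $A_j$ or $B_j$, as the player chooses.
- At $B_{j+1}$, pay $0$ and stop with probability $a_{j+1}$. Otherwise move at no cost to $A_j$ or $B_j$, with equal probability.

Ignore the noise for now. Rescale exponential utility affinely so that the payments $0,\frac12,1$ have values $0,w,1$. Let $d_j$ be the optimal value of $A_j$ minus that of $B_j$. Then $d_0=w-7/24$ and $d_{j+1}=a_{j+1}-(1-a_{j+1})|d_j|/2$. Equivalently,

$$d_{j+1}/a_{j+1}=1-2\,|d_j/a_j|.$$

As $w$ crosses $[1/4,1/3]$, the difference $d_k$ takes the values $\pm a_k$ alternately at $2^k+1$ points. The choice at $A_{k+1}$ therefore changes at least $2^k$ times. This remains true if the action values are altered by less than $a_k/4$.

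(i) Take $h=k+2$. Here $w=1/(1+e^{1/(2\theta)})$, which crosses $[1/4,1/3]$ as $e^{1/(2\theta)}$ crosses $[2,3]$. On that range the noise alters values by $O(h/\phi)$. So we may choose $k$ with $k4^k$ of order $\phi$.

(ii) Replace "pay $c$ and stop" by a free move to a trap state, one for each $c\in\{0,\frac12,1\}$. Trap $c$ costs $c$ per step. With probability $1/T$ it moves to a uniformly random state, and otherwise it stays put. The MDP is irreducible.

Put $\theta=\tau T$ with $\tau\in[1/4,3]$, and let $y=\tau+\lambda$. Let $W=e^{v/\theta}$, and let $\bar W$ be its average over states. Since $\lambda\in[0,1+\sigma]$, the quantity $y$ crosses $[1.4,2.1]$ as $\tau$ varies. While it does, (5) at trap $c$ gives

$$W_c=\frac{\bar W}{1+T\big(e^{(\lambda-c-\xi_c)/\theta}-1\big)}=\frac{\tau\bar W}{y-c+O(\sigma+1/T)}.$$

Hence

$$w=\frac{W_{1/2}-W_0}{W_1-W_0}=\frac{y-1}{2y-1}+O(\sigma+1/T).$$

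For small $\sigma$ and large $T$, this crosses $[1/4,1/3]$. Each step outside the traps multiplies utilities by $e^{(\xi-\lambda)/\theta}=1+O(1/T)$, so the rescaled values are altered by $O(k/T)$. Take $T=\Theta/4$ and $k4^k$ of order $T$. ∎

### 5.2 A process that cancels its noise

**Theorem 5.** *There is a constant $c>0$ such that, for every $k\ge4$, some MDP with time independent laws, $O(1)$ states and actions, $L=\log16$ and horizon $O(k)$ has the following property. For every value of stationary noise in $[0,c/k]$, there are $2^{k-3}$ levels $\delta\in(1/4,1/2)$ of which no two share a Chernoff policy.*

With uniform fresh noise of the same size, Theorem 1 gives this MDP only $O(k^{5/2})$ phases in expectation. The construction stores information in the elapsed time, as countdown games do [15]. It also makes all relevant trajectories use almost the same multiset of actions.

*Proof. Step 1: a model process.* Consider a process with three states, played for $k$ rounds from the state *low*. In each round the player makes a move, and a die shows $o\in\{1,2,3\}$ with probability $q_o$. The table gives the next state.

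| state | move | $o=1$ | $o=2$ | $o=3$ |
|---|---|---|---|---|
| low | rise | mid | low | low |
| high | fall | mid | high | low |
| mid | stay | mid | mid | mid |
| mid | gamble | high | low | low |

The player minimizes the expectation of a terminal value $u=(u_{\rm low},u_{\rm mid},u_{\rm high})$. Suppose that $q$ and $u$ depend on $\tau\in[1/2,3]$ with bounded derivatives. Suppose also that they lie within a small absolute constant of

$$p=(\tfrac12,\tfrac18,\tfrac38)\qquad\text{and}\qquad(1,e^\tau,e^{2\tau}).$$

With $i$ rounds left, the values of *high* and *low* differ by $q_2^i(u_{\rm high}-u_{\rm low})\ge9^{-i}$. Rescale these two values to $1$ and $0$, and let $z_i$ be the rescaled value of *mid*. Then

$$z_{i+1}=\Phi(z_i),\qquad\Phi(z)=\frac{\min(z,q_1)-q_1z}{q_2}.$$

With $i+1$ rounds left, the choice at *mid* compares $z_i$ with $q_1$. The map $\Phi$ is close to $4\min(z,1-z)$. In particular $\Phi(0)=\Phi(1)=0$ exactly, $\Phi>1$ on $[3/8,5/8]$, and $|q_1-1/2|\le1/16$.

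Call a compact interval of $\tau$ *$i$-full* if $z_i$ maps it onto $[0,1]$. As $\tau$ goes from $\log2$ to $\log11$, the value $z_0$ goes from about $1/3$ to about $1/12$. So $z_1$ passes through $1$ and $1/2$, and this range contains a $2$-full interval.

An $i$-full interval has subintervals that $z_i$ maps onto $[0,1/2]$ and onto $[1/2,1]$. Each contains an $(i+1)$-full interval, on which $z_i<3/8$ or $z_i>5/8$, respectively.

Consequently, for every word $\omega$ of choices indexed by $i=2,\dots,k-2$, some $\tau_\omega\in[\log2,\log11]$ makes all these choices optimal, with $|z_i-q_1|\ge1/16$. By the recursion, every $z_i$ is Lipschitz in $\tau$ with constant $e^{O(k)}$. So, for an absolute constant $C$,

$$|\tau-\tau_\omega|\le C^{-k}\quad\Longrightarrow\quad\text{each choice in }\omega\text{ wins by at least }9^{-k}/32.\tag{8}$$

Under every policy, *mid* is reached with positive probability in each round after the first.

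*Step 2: the MDP.* Attach eleven otherwise disjoint directed loops to a hub. There are three *state loops*, four *move loops*, three *die loops* and one *final loop*. Their lengths $\ell_j$ are $10,10^2,\dots,10^{11}$, with the final loop the longest. Let $P$ be their total length, and let $h=kP$.

The hub has one action for entering each loop. It also has an action *roll*, which enters die loop $o$ with probability $p_o$. Each hub action succeeds with probability $1/2$. Otherwise it diverts the process to that action's own *clock*, an absorbing cycle of length $P$. All other states have one action. The start state moves with equal probability to the first vertex of the loop *low* or to an absorbing *decoy*.

We next define legal play. Keep a count for each loop of how often it has been traversed. Whenever the final loop is completed, subtract one from all counts. At the hub, follow the first rule that applies.

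1. If no move loop is counted, take a move allowed at the counted state.
2. If some state loop has count zero, take the shortest such loop.
3. If no die loop is counted, roll.
4. If all state loops have count one, take the state loop that the table gives for the counted move and die outcome.
5. Otherwise, take the shortest loop with count zero.

A round begins with a single counted loop, a state loop $j$. After eleven hub actions, it ends with only the next state $j'$ counted. It uses every loop once, except that one use of $j$ is replaced by a use of $j'$.

At each hub visit, all counts are at most two and the final loop has count zero. The decimal digits of $t\bmod P$ therefore display the counts. So legality depends only on $t\bmod P$. At residues that never occur in legal play, we declare all actions illegal.

Give a step from $s$ to $s'$ the base cost $\psi(s')-\psi(s)$, so that the total base cost is $\psi(S_h)$. Let $\theta_0=1/(\Lambda k)$ for a large constant $\Lambda$, and define $\psi$ as follows.

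- The position on a clock at time $h$ determines the time of diversion modulo $P$. Put $\psi=-1$ there if the action was legal at that time, and $\psi=1$ otherwise.
- At time $h$, undiverted legal play is on the final loop, $\ell_{j'}$ steps before the hub, where $j'$ is the last state of the model process. Put $\psi=0,\theta_0,2\theta_0$ there for $j'=$ low, mid, high.
- Put $\psi=0$ elsewhere.

As the one exception, entering the decoy costs $2+\theta_0Z$, where $Z$ is a fair bit.

Take any stationary noise in $[0,c_0\theta_0]$, with $c_0$ a small constant. The total noise on a trajectory is then at most $c_0P/\Lambda\le1/4$. Base costs lie in $[-3,3]$. Mapping them affinely to $[0,1]$ and dividing the noise by six preserves Chernoff policies, so this gives the normalization in the theorem.

*Step 3: cancellation.* Let $\theta=\theta_0/\tau$ with $\tau\in[1/2,3]$. After a legal history, an illegal action gives conditional utility at least $\frac12e^{1/\theta}$. Legal play gives at most $e^{1/(2\theta)}$. For large $\Lambda$, every policy that is optimal at $\theta$ is therefore almost surely legal. Under legal play, diverted trajectories contribute at most $e^{-3/(4\theta)}\le e^{-\Lambda k/3}$ to the conditional utility.

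Consider undiverted legal play from state $j$ with $i\ge1$ rounds left. Suppose it has die outcomes $o_1,\dots,o_i$ and ends in $j'$. Let $N_j$ be the total noise on loop $j$, including its hub action, and let $N$ be the sum over all loops. Let $N^*_{j'}$ be the noise on the last $\ell_{j'}$ steps of the final loop. Write $\xi_o$ for the noise on the hub action that enters die loop $o$. The remaining noise is exactly

$$(iN-N_j)+\sum_{r=1}^i(\xi_{\rm roll}-\xi_{o_r})+(N_{j'}-N^*_{j'}).$$

The first term does not depend on the play. The second reweights the die, and the third changes the terminal values. Define

$$q_o\propto p_o\,e^{-\xi_o/\theta},\qquad u_{j'}=\exp\big((\psi_{j'}+N_{j'}-N^*_{j'})/\theta\big),$$

where $\psi_{j'}\in\{0,\theta_0,2\theta_0\}$ is the value assigned above. For small $c_0$, these satisfy the assumptions of Step 1.

The undiverted contribution to the utility is the expected terminal value of the model process, multiplied by a factor that does not depend on the remaining choices. That factor is at least $(2^{-11}e^{-3c_0})^i\ge2^{-12k}$. For large $\Lambda$, the resulting margins from (8) exceed $e^{-\Lambda k/3}$. Hence, when $|\tau-\tau_\omega|\le C^{-k}$, every policy that is optimal at $\theta$ follows $\omega$.

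*Step 4: from $\theta$ to $\delta$.* The total cost on the decoy is $b+\theta_0Z$ for a constant $b\ge2$. All other trajectories cost at most $5/4$. Write $y=\theta/\theta_0$. For every policy and every $y>0$,

$$f_\pi(\theta)-\theta\log\delta=b+\theta_0\big(g(y)+\epsilon_\pi(y)\big),$$

where

$$g(y)=y\log\frac{1+e^{1/y}}2-y\log(2\delta),\qquad0\le\epsilon_\pi(y)\le y\,e^{-3\Lambda k/(4y)}.$$

The function $g$ is convex, and on $[1/3,2]$ its second derivative is bounded below by a positive constant. By (1), it is minimized at $y_\omega=1/\tau_\omega$ when $\delta=\delta_\omega:=\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}\in(0,\log2)$ is the relative entropy of the fair bit tilted by $e^{\tau_\omega Z}$, so $\delta_\omega\in(1/4,1/2)$.

Since $\epsilon_\pi(y_\omega)\le2e^{-\Lambda k/3}$, the infimum defining $C_\pi^{\delta_\omega}$ is attained within $O(e^{-\Lambda k/6})$ of $y_\omega$. A Chernoff policy must minimize exponential utility at the point where its infimum is attained. For large $\Lambda$, Step 3 shows that it follows $\omega$. The $2^{k-3}$ words prescribe incompatible choices at states that are reached with positive probability. ∎

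## 6 Conclusion

We studied how many policies are needed to serve every level of risk aversion in an MDP with perturbed costs. With a finite horizon and fresh noise, the expected number is polynomial, its dependence on the noise has exponent $1/2$, and bisection finds all the policies with high probability. Stationary noise can cancel over a finite horizon and leave exponentially many Chernoff policies. In irreducible long-run problems it again gives a polynomial bound on any polynomially bounded range of risk tolerances, however slowly the process mixes.

Two questions remain open. The exponents in our long-run upper and lower bounds do not match. We also do not know the size of the spectrum under stationary noise when costs are geometrically discounted over an infinite horizon.
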